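# On Multistage Methods for Mixed Monotone Variational Inequalities: For Small Steps, Negative Weights Prevent Convergence Only in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

Given a continuous monotone operator $T$ and a proper lower semicontinuous convex function $\varphi$ on a Hilbert space, the mixed monotone variational inequality (MMVI) asks for a zero of $T+\partial\varphi$. We study the methods that combine several residuals of the implicit (Douglas–Rachford) method according to an explicit Runge–Kutta scheme whose weights sum to one. We prove that each of them converges on every solvable finite-dimensional problem, for all steps below a threshold that depends on the scheme alone. In Hilbert space, a scheme without redundant stages converges weakly on every solvable problem for small steps if and only if none of its weights is negative. A single negative weight allows, for every step size, both unbounded iterates and bounded iterates that cluster weakly at different solutions. The same classification holds for explicit extragradient-type methods for monotone Lipschitz equations, provided the weights $b_i$ and nodes $c_i$ satisfy $\sum b_ic_i>1/2$.

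## 1. Introduction

Throughout, $H$ is a real Hilbert space. An operator $F:H\to H$ is *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y$. It is *$\beta$-cocoercive*, where $\beta>0$, if
$$\langle Fx-Fy,x-y\rangle\ge\beta\|Fx-Fy\|^2,\qquad x,y\in H.$$
This is equivalent to the nonexpansiveness of $I-2\beta F$, and it makes $F$ Lipschitz with constant $1/\beta$. For standard facts on maximal monotone operators and Fejér monotone sequences we refer to [1].

Fix a continuous monotone $T:H\to H$ and a proper lower semicontinuous convex function $\varphi$. The *MMVI* asks for $u^*\in H$ with
$$\langle Tu^*,v-u^*\rangle+\varphi(v)-\varphi(u^*)\ge0,\qquad v\in H.\tag{1.1}$$
For each $\rho>0$, its solutions are the zeros of the residual
$$e(u,\rho)=u-(I+\rho\partial\varphi)^{-1}(u-\rho Tu).$$
In its exact form with constant parameter, the implicit method of Wang et al. [2] reads
$$(I+\rho T)u^{k+1}=(I+\rho T)u^k-\gamma e(u^k,\rho).\tag{1.2}$$

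Lu et al. [3] pointed out that the convergence proof in [2], like those in a number of related papers, needs bounded sets to be relatively compact. Norm convergence fails in Hilbert space by Güler's example [4], and they asked whether weak convergence survives. They also showed that a variant due to Noor [5], whose residual uses a predicted point, can fail even on the real line.

Method (1.2) is a relaxed Douglas–Rachford iteration [6], and its weak convergence is now well understood. For $\gamma=1$, see Svaiter [7] and, with parameters of summable variation, Lorenz and Tran-Dinh [8]. The wider question behind [3] is which finite-dimensional convergence theorems persist as weak convergence theorems. We answer it, for small steps, for all the following predictor–corrector versions of (1.2).

A *scheme* with $s$ stages consists of a strictly lower triangular real matrix $(a_{ij})$ and real *weights* $b_1,\dots,b_s$ with $\sum_ib_i=1$. We put $c_i=\sum_ja_{ij}$ and $\sigma=\sum_ib_ic_i$. The associated method is
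$$\begin{aligned}
(I+\rho T)v^{k,i}&=(I+\rho T)u^k-\gamma\sum_{j<i}a_{ij}\,e(v^{k,j},\rho),\qquad 1\le i\le s,\\
(I+\rho T)u^{k+1}&=(I+\rho T)u^k-\gamma\sum_{i}b_i\,e(v^{k,i},\rho).
\end{aligned}\tag{1.3}$$
The scheme is *reduced* if the rows of $(a_{ij})$ are distinct and $b_s\ne0$. Any scheme can be reduced without changing $\{u^k\}$, by repeatedly merging identical stages and deleting an unused last stage.

For solvable problems we prove the following.

1. In finite dimensions, (1.3) converges for every scheme, every $\rho>0$, and every $0<\gamma\le\gamma_0$. The threshold $\gamma_0$ depends only on the scheme (Theorem 2.5).
2. In Hilbert space, a reduced scheme always converges weakly for small $\gamma$ if and only if all $b_i\ge0$. If a weight is negative, no choice of $\gamma$ and $\rho$ guarantees even boundedness (Corollary 3.4).

The same results hold for explicit methods for monotone Lipschitz equations $Tu=0$ when $\sigma>1/2$. An example is
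$$v^k=u^k-\gamma Tu^k,\qquad u^{k+1}=v^k-b\gamma\,(Tv^k-Tu^k),\tag{1.4}$$
which has weights $(1-b,b)$ and $\sigma=b$. For $b=1$ it is Korpelevich's extragradient method [9]. With small steps, (1.4) converges in every finite dimension for all $b>1/2$. Among these values, weak convergence in Hilbert space is guaranteed exactly when $b\le1$.

The closest earlier work concerns the nonlinear stability of Runge–Kutta methods. Nonnegative weights appear in the contractivity criteria of Burrage and Butcher [10] and of Dahlquist and Jeltsch [11], and our proof of their sufficiency is the classical computation of that theory. Counterexamples obtained by prescribing an operator at the stage points and extending it appear in [12–14]. These results concern the growth of a distance in one step, which does not decide convergence. For instance, the explicit midpoint rule has no interval of contractivity [13], yet it converges by Theorem 2.5.

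Our contributions are the finite-dimensional theorem for weights of arbitrary sign and the necessity of the sign condition in Hilbert space. The first rests on showing that, in finite dimensions, the residuals have bounded variation. This plays the part that the finite length of steepest descent curves [15] plays in convex minimization.

## 2. Convergence of Multistage Methods

In this section we treat (1.3) and (1.4) together, as instances of
$$y^{k,i}=x^k-\sum_{j<i}a_{ij}Fy^{k,j},\qquad x^{k+1}=x^k-\sum_ib_iFy^{k,i}.\tag{2.1}$$
Define $Ex=e((I+\rho T)^{-1}x,\rho)$. Then
$$I-2E=\big(2(I+\rho\partial\varphi)^{-1}-I\big)\big(2(I+\rho T)^{-1}-I\big)$$
is nonexpansive, so $E$ is $1$-cocoercive. Assume that (1.1) has a solution. For a constant $\gamma_0\in(0,1]$ to be chosen, we consider two situations.

**(I)** *The implicit method.* Here $0<\gamma\le\gamma_0$, $F=\gamma E$, and $x^k=(I+\rho T)u^k$. Then (2.1) is (1.3).

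**(II)** *The explicit method.* Here $\varphi=0$, $\sigma>1/2$, the operator $F=\gamma T$ is $\gamma_0$-Lipschitz with $\gamma>0$, and $x^k=u^k$.

Write $L=\gamma_0$. In both situations $F$ is monotone, is $L$-Lipschitz, and has a zero. In (I) it is also $1/L$-cocoercive.

*Remark 2.1.* Some condition on $\sigma$ is needed in (II). If $F$ is multiplication by $\mathrm i\theta$ on $\mathbb C=\mathbb R^2$, one step multiplies $\|x^k\|^2$ by $1+(1-2\sigma)\theta^2+O(\theta^4)$. Hence the method diverges for all small $\theta\neq0$ when $\sigma<1/2$. The borderline value $\sigma=1/2$ is covered in (I) but not in (II).

We begin with an analogue of Zarantonello's inequality for nonexpansive mappings.

**Lemma 2.2.** *If $F$ is monotone and $L$-Lipschitz, $0\le\theta\le1$, and $z=(1-\theta)x+\theta x'$, then*
$$\|Fz-(1-\theta)Fx-\theta Fx'\|^2\le L\langle Fx-Fx',x-x'\rangle.$$

*Proof.* Let $r$ be the vector on the left. Add the monotonicity inequalities for the pairs $(z+v,x)$ and $(z+v,x')$, with weights $1-\theta$ and $\theta$. This gives
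$$0\le\langle r,v\rangle+L\|v\|^2+\theta(1-\theta)\langle Fx-Fx',x-x'\rangle .$$
Take $v=-r/(2L)$. □

Put $g^k=Fx^k$, $g^{k,i}=Fy^{k,i}$, and
$$D_k=\|g^{k+1}-g^k\|+\sum_i(1+|b_i|)\,\|g^{k,i}-g^k\|.$$
Then
$$\|x^{k+1}-x^k+g^k\|\le D_k,\qquad \|g^{k+1}-g^k\|\le D_k.\tag{2.2}$$
For the extragradient method with small steps, $\|g^k\|$ is nonincreasing [16]. The next lemma is a substitute for general schemes. From now on, $m$ is a fixed integer greater than $\max_i|c_i|$.

**Lemma 2.3.** *There are $\gamma_0>0$ and $A\ge1$, depending only on the scheme, such that in (I) and (II)*
$$\|g^q\|^2+\sum_{k=p}^{q}D_k^2\le A\|g^p\|^2,\qquad 0\le p\le q.\tag{2.3}$$

*Proof.* All constants in this proof depend only on the scheme. Induction on the stages gives $D_k=O(L\|g^k\|)$. For small $L$ we therefore have
$$\tfrac12\|g^k\|\le\|g^{k+1}\|\le2\|g^k\|.\tag{2.4}$$
So it suffices to treat $p\ge3m$. For $k\ge m$, set
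$$d_k=g^{k+m}-g^{k-m},\qquad \bar g_k=\tfrac12(g^{k+m}+g^{k-m}),\qquad \pi_k=\langle d_k,x^{k+m}-x^{k-m}\rangle\ge0,$$
$$\bar D_k=\max_{|l-k|\le m}D_l,\qquad \delta_k=\sqrt{L\pi_k}+L\bar D_k .$$
For $|l-k|\le m$ we have $x^l=x^k-(l-k)g^k+O(\bar D_k)$. Likewise $y^{k,i}=x^k-c_ig^k+O(\bar D_k)$. These points thus lie within $O(\bar D_k)$ of the corresponding points of the segment $[x^{k-m},x^{k+m}]$. By Lemma 2.2,
$$g^l=\bar g_k+\frac{l-k}{2m}d_k+O(\delta_k),\qquad g^{k,i}=\bar g_k+\frac{c_i}{2m}d_k+O(\delta_k).\tag{2.5}$$
Consequently,
$$D_k=O(\|d_k\|+\delta_k),\qquad x^{k+1}-x^k=-g^k-\sigma(g^{k+1}-g^k)+O(\delta_k).\tag{2.6}$$

Let $k\ge3m$ and $\bar\delta_k=\max_{|l-k|\le m}\delta_l$. Sum the second relation in (2.6) over the steps $k-m,\dots,k+m-1$ and use (2.5):
$$x^{k+m}-x^{k-m}=-2m\bar g_k-(\sigma-\tfrac12)d_k+O(\bar\delta_k).$$
Taking the inner product with $d_k$ yields
$$\pi_k+(\sigma-\tfrac12)\|d_k\|^2=m\big(\|g^{k-m}\|^2-\|g^{k+m}\|^2\big)+O(\|d_k\|\bar\delta_k).$$
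The left side is at least a fixed positive multiple of $\pi_k+\|d_k\|^2$. In (II) this follows from $\sigma>1/2$. In (I) it follows from $\pi_k\ge\|d_k\|^2/L$ with $L$ small.

Put $W_k=\pi_k+D_k^2$. Young's inequality and (2.6) give constants $c,C>0$ with
$$cW_k\le\|g^{k-m}\|^2-\|g^{k+m}\|^2+CL\sum_{|l-k|\le2m}W_l .$$
Sum over $p\le k\le q$. By (2.4), the telescoping terms total at most $C\|g^p\|^2-\|g^q\|^2$, and the terms $W_l$ with $l\notin[p,q]$ are $O(\|g^p\|^2+\|g^q\|^2)$. Hence, with a larger $C$,
$$(c-CL)\sum_{k=p}^qW_k+(1-CL)\|g^q\|^2\le C\|g^p\|^2 .$$
For small $L$ this implies (2.3). □

Thus $\{D_k\}$ is square summable in any Hilbert space. We now show that it is summable in finite dimensions. The idea is that long stretches of the orbit traversed at very different speeds have almost orthogonal velocities, so there can be only a few of them.

**Proposition 2.4.** *Let $\dim H=n<\infty$. Let $x^k,g^k\in H$ and $D_k\ge0$ be any sequences satisfying (2.2), (2.3), and*
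$$\langle g^k-g^l,x^k-x^l\rangle\ge0,\qquad S_k:=\langle g^k,x^k\rangle\ge0\qquad(k,l\ge0).$$
*Then, with $C$ depending only on $A$,*
$$\sup_k\|x^k\|+\sum_kD_k+\Big(\sum_k\|g^k\|^2\Big)^{1/2}\le(2n)^{Cn}\big(\|x^0\|+\|g^0\|\big).$$

*Proof.* Constants $C$ depend only on $A$. We may assume $\|x^0\|+\|g^0\|=1$. Put $R(k)=\max\{1,\|x^0\|,\dots,\|x^k\|\}$. Since $D_k\le C\|g^k\|$, (2.2) gives
$$\|x^{k+1}\|^2\le\|x^k\|^2-2S_k+2D_k\|x^k\|+C\|g^k\|^2.\tag{2.7}$$
For any orthogonal projection $\Pi$,
$$\begin{aligned}\|\Pi g^k\|^2={}&\langle\Pi g^k,x^k\rangle-\langle\Pi g^{k+1},x^{k+1}\rangle\\&+\langle g^{k+1}-g^k,\Pi x^{k+1}\rangle+\langle\Pi g^k,x^{k+1}-x^k+g^k\rangle .\end{aligned}$$
Therefore
$$\sum_{k=p}^{q-1}\|\Pi g^k\|^2\le C\|g^p\|R(q)+\sum_{k=p}^{q-1}D_k\big(\|\Pi x^k\|+C\|g^p\|\big).\tag{2.8}$$

*Step 1: $g^k\to0$.* Square summability gives $\sum_{k<N}D_k=o(\sqrt N)$. Then (2.7) gives $R(N)=O(\sqrt N)$, and (2.8) with $\Pi=I$ gives $\sum_{k<N}\|g^k\|^2=o(N)$. Thus $\liminf\|g^k\|=0$, and (2.3) implies $g^k\to0$.

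*Step 2: blocks of comparable speed.* For $j\ge0$, let $k_j$ be the first $k$ with $\|g^k\|\le2^{-j}$. Put
$$I_j=[k_j,k_{j+1}),\quad N_j=k_{j+1}-k_j,\quad \varepsilon_j=2^{-j}\sqrt{N_j},\quad R_j=R(k_{j+1}),\quad t_j=\varepsilon_j/R_j,$$
and $R_{-1}=1$. The blocks cover all indices before the first zero of $g^k$, if there is one. From such a zero onward, $g^k$ and $D_k$ vanish and $x^k$ is constant.

On $I_j$ we have $2^{-j-1}<\|g^k\|\le C2^{-j}$, and
$$\sum_{I_j}D_k^2\le A4^{-j},\qquad\sum_{I_j}D_k\le C\varepsilon_j,\qquad\tfrac14\varepsilon_j^2\le\sum_{I_j}\|g^k\|^2\le C\varepsilon_j^2.\tag{2.9}$$
For a nonempty block, (2.8) with $\Pi=I$ gives $\varepsilon_j^2\le C\varepsilon_jR_j$. Hence $t_j\le C$ for all $j$. Now (2.7) and (2.2) yield
$$R_j^2\le R_{j-1}^2+Ct_jR_j^2,\qquad\sum_{I_j}S_k\le CR_j^2,\qquad\Big\|\sum_{I_j}g^k\Big\|\le CR_j.\tag{2.10}$$

*Step 3: almost orthogonality.* Let $0<t\le1$ and let $d\ge1$ be an integer. Suppose that
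$$i\ge d,\qquad j\ge i+d,\qquad t_i,t_j\ge t.$$
Write $\operatorname{Av}$ for the average over $(k,l)\in I_i\times I_j$, and put $\hat g^k=g^k/\|g^k\|$.

By monotonicity, $B_{kl}:=\langle g^k,x^l\rangle+\langle g^l,x^k\rangle\le S_k+S_l$. Hence $|B_{kl}|\le2(S_k+S_l)-B_{kl}$. Using (2.10), $N_i\ge4^it^2R_i^2$, and $N_j\ge4^jt^2R_j^2$, we obtain
$$\operatorname{Av}|B_{kl}|\le CR_j\Big(\frac{R_i}{N_i}+\frac{R_j}{N_j}\Big)\le CR_j4^{-i}t^{-2}.$$
Since $|\langle g^l,x^k\rangle|\le C2^{-j}R_j$ and $\|g^k\|>2^{-i-1}$, it follows that
$$\operatorname{Av}\langle\hat g^k,x^l\rangle^2\le R_j\operatorname{Av}|\langle\hat g^k,x^l\rangle|\le CR_j^2\,2^{-d}t^{-2}.$$
Apply (2.8) on $I_j$, with $\Pi$ the projection onto $\mathbb R\hat g^k$, and average over $k\in I_i$. By (2.9) and the Cauchy–Schwarz inequality,
$$\tfrac14\varepsilon_j^2\operatorname{Av}\langle\hat g^k,\hat g^l\rangle^2\le C2^{-j}R_j+C\varepsilon_jR_j2^{-d/2}t^{-1}.$$
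Thus
$$\operatorname{Av}\langle\hat g^k,\hat g^l\rangle^2\le C2^{-d/2}t^{-2}.\tag{2.11}$$

*Step 4: counting the blocks.* Choose $d\le C\log(2n/t)$ so that the right side of (2.11) is less than $1/(2n)$. Suppose that more than $2nd$ indices satisfy $t_j\ge t$. We can select $2n$ of them that are at least $d$ and at mutual distance at least $d$. For these indices, let
$$M_j=\frac1{N_j}\sum_{l\in I_j}\hat g^l\otimes\hat g^l,\qquad M=\sum_jM_j.$$
Each $M_j$ is positive semidefinite with trace one. By (2.11), $\operatorname{tr}(M_iM_j)<1/(2n)$ for $i\ne j$. Hence
$$4n^2=(\operatorname{tr}M)^2\le n\operatorname{tr}(M^2)<n(2n+2n),$$
a contradiction. Therefore $\#\{j:t_j\ge t\}\le Cn\log(2n/t)$ for $0<t\le1$. Integrating in $t$ and recalling that $t_j\le C$, we get
$$\sum_jt_j\le Cn\log(2n).\tag{2.12}$$

*Step 5: the bound.* We claim that $R_j\le CR_{j-1}$. Suppose that $[p,q)\subset I_j$ and $\sum_{k=p}^{q-1}D_k^2\le\delta^24^{-j}$. Put $\varepsilon=2^{-j}\sqrt{q-p}$, so that $\sum_{k=p}^{q-1}D_k\le\delta\varepsilon$. Then (2.8) gives $\varepsilon^2\le CR(q)+C\delta^2R(q)^2$, and (2.7) gives
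$$R(q)^2\le R(p)^2+CR(q)+C\delta^2R(q)^2.$$
For a small $\delta$ depending only on $A$, this implies $R(q)\le CR(p)$. Also $R(k+1)\le CR(k)$ for every $k$. By (2.9), $I_j$ splits into at most $1+A/\delta^2$ such intervals and at most that many single steps. This proves the claim.

Now (2.10) gives $R_j^2\le(1+Ct_j)R_{j-1}^2$, so $\sup_jR_j\le(2n)^{Cn}$ by (2.12). By (2.9), the other two terms to be estimated are at most $C\sum_j\varepsilon_j\le C(\sup_jR_j)\sum_jt_j$. □

**Theorem 2.5.** *For every scheme there are constants $\gamma_0,C>0$, depending only on its coefficients, such that the following hold in situations (I) and (II), for every starting point.*

(a) *If $\dim H=n<\infty$, then $\{u^k\}$ converges to a solution of (1.1). Moreover, $\|Fx^k\|=o(k^{-1/2})$, and for every zero $x^*$ of $F$,*
$$\sup_k\|x^k-x^*\|\le(2n)^{Cn}\|x^0-x^*\|.\tag{2.13}$$

(b) *If all $b_i\ge0$, then $\{u^k\}$ converges weakly to a solution of (1.1) in any Hilbert space.*

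*Proof.* (a) Apply Lemma 2.3 and Proposition 2.4 to $x^k-x^*$ and $g^k$. This gives (2.13) and $\sum\|g^k\|^2<\infty$. Thus $\{x^k\}$ has a cluster point $\bar x$, and $F\bar x=0$. Applying (2.13) with $x^*=\bar x$, starting from iterates arbitrarily close to $\bar x$, shows that $x^k\to\bar x$. In (I), the continuity of $(I+\rho T)^{-1}$ then gives the convergence of $u^k$ to a solution. Finally, (2.3) gives
$$\tfrac k2\|g^k\|^2\le A\sum_{l\ge k/2}\|g^l\|^2\longrightarrow0.$$

(b) Let $Fx^*=0$. Expanding the square and using $g^{k,i}=g^k+O(L\|g^k\|)$, we find
$$\|x^{k+1}-x^*\|^2=\|x^k-x^*\|^2-2\sum_ib_i\langle g^{k,i},y^{k,i}-x^*\rangle-\big(2\sigma-1+O(L)\big)\|g^k\|^2 .$$
The inner products are nonnegative. In (I) each is at least $\|g^k\|^2/(4L)$ for small $L$. After decreasing $\gamma_0$, the squared distance therefore drops by a fixed positive multiple of $\|g^k\|^2$ in both situations. So $g^k\to0$, and every weak cluster point is a zero of the maximal monotone operator $F$. By Fejér monotonicity, $x^k$ converges weakly to a zero $\bar x$. This settles (II).

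For (I) we must pass from $x^k$ to $u^k$. This step is Svaiter's [7], and we include a short proof. Suppose that pairs $(a^k,w^k)$ in a maximal monotone graph converge weakly to $(a,w)$, and that $\langle a^k,w^k\rangle\to\langle a,w\rangle+\theta$ with $\theta\le0$. Then $(a,w)$ is monotonically related to the graph, so it belongs to the graph. Comparing it with $(a^k,w^k)$ forces $\theta=0$.

Put $w^k=\rho Tu^k$. The sequences $u^k$ and $w^k$ are bounded. Take any subsequence along which $u^k\rightharpoonup\bar u$, $w^k\rightharpoonup\bar w$, and $\langle u^k,w^k\rangle\to\langle\bar u,\bar w\rangle+\theta$. The pairs $(u^k-Ex^k,\,Ex^k-w^k)$ lie in the graph of $\rho\partial\varphi$. Since $Ex^k\to0$, their corresponding defect is $-\theta$, so $\theta>0$ is impossible. Hence $\theta\le0$ and $\bar w=\rho T\bar u$. It follows that $\bar u=(I+\rho T)^{-1}\bar x$, which is a solution and is the only weak cluster point of $\{u^k\}$. □

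*Remark 2.6.* Proposition 2.4 also gives information on the proximal point algorithm $x^{k+1}=Jx^k$, where $J$ is the resolvent of a maximal monotone operator on $\mathbb R^n$ with a zero $x^*$. Take $g^k=x^k-x^{k+1}$ and $D_k=\|g^{k+1}-g^k\|$. Firm nonexpansiveness gives $D_k^2\le\|g^k\|^2-\|g^{k+1}\|^2$, so (2.3) holds with $A=2$. Since $\|x^k-x^*\|$ is nonincreasing, (2.9) and (2.12) give, with an absolute constant $C$,
$$\sum_k\|x^{k+2}-2x^{k+1}+x^k\|\le Cn\log(2n)\,\|x^0-x^*\|.$$

## 3. A Counterexample for Every Negative Weight

We now show that the sign condition in Theorem 2.5(b) is necessary.

**Theorem 3.1.** *Suppose that a reduced scheme has a negative weight, and let $\beta>0$. Each of the following occurs for (2.1), for some $\beta$-cocoercive $F:\ell^2\to\ell^2$ with $F0=0$ and some starting point.*

(a) *The sequence $\{x^k\}$ is unbounded.*

(b) *The sequence $\{x^k\}$ is bounded and $Fx^k\to0$, but $\{x^k\}$ has two distinct weak cluster points, both zeros of $F$.*

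We construct the iterates first and the operator afterwards. Fix $\beta$ and a stage $i_0$ with $b_{i_0}<0$. Order the indices $\nu=(k,i)$ lexicographically, and call $\tau_\nu=k+c_i$ the *time* of $\nu$. Distinct times differ by at least some $h_0>0$.

A *run* is a family of vectors $x^k,y_\nu,g_\nu$ satisfying
$$y_{k,i}=x^k-\sum_ja_{ij}g_{k,j},\qquad x^{k+1}=x^k-\sum_ib_ig_{k,i}.$$
It is determined by its starting point and its *forces* $g_\nu$. Adjoin an index $*$ with $y_*=g_*=0$. For a pair of indices, write $\Delta y=y_\nu-y_{\nu'}$, and similarly for other quantities. Set
$$Q(\nu,\nu')=\langle\Delta g,\Delta y\rangle-\beta\|\Delta g\|^2 .$$
This quantity is additive under orthogonal direct sums of runs.

If $Q\ge0$ for all pairs, including those containing $*$, then $y_\nu\mapsto y_\nu-2\beta g_\nu$ is well defined and nonexpansive. By the Kirszbraun–Valentine theorem [17], a nonexpansive map from a subset of a Hilbert space into that space has a nonexpansive extension $N$ to the whole space. The operator $F=(I-N)/(2\beta)$ is then $\beta$-cocoercive, vanishes at $0$, and generates the run through (2.1). It therefore suffices to construct suitable runs with $Q\ge0$.

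Our first lemma separates stages that have the same time. Its genericity argument is in the spirit of Hundsdorfer and Spijker [12].

**Lemma 3.2.** *Put $P=12m$ and $\nu_0=(5m,i_0)$. There is a real-valued run, indexed by $k\in\mathbb Z$ and called the pulse, with these properties.*

(a) *We have $x^k=0$ unless $0<k<P$. We have $y_\nu=g_\nu=0$ unless both $k$ and $\tau_\nu$ lie in $(0,P)$.*

(b) *If $\tau_\nu=\tau_{\nu'}$, then $Q(\nu,\nu')\ge0$. If in addition exactly one of the two indices is $\nu_0$, then $Q(\nu,\nu')\ge1$.*

*Proof.* Consider real-valued runs with $x^0=0$ whose forces vanish outside the finite window $2m\le\tau_\nu\le8m$. Call two distinct indices in the window *twins* if they have equal times and equal forces. Call the run *admissible* if any two distinct indices in the window with equal times either are twins or have $Q>0$. The zero run is admissible. Call an admissible run *maximal* if it has the largest possible number of equal-time pairs with $Q>0$.

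In a maximal run, twins have equal values of $y$. Otherwise, add $\epsilon y_\nu$ to each force $g_\nu$ in the window, with $\epsilon>0$ small. Pairs with $Q>0$ keep this property, and twins with $\Delta y=0$ remain twins. Twins with $\Delta y\ne0$ acquire $Q=\epsilon(\Delta y)^2+O(\epsilon^2)>0$. This contradicts maximality.

Next, a maximal run has no pair of twins within the steps $3m\le k\le7m$. Suppose that $\nu=(k,i)<\nu'=(l,j)$ is such a pair, with $\nu'$ as small as possible. The difference $y_\nu-y_{\nu'}$ is a linear form in the forces $g_{\nu''}$ with $(k,1)\le\nu''<\nu'$. This form is nonzero. For $k=l$, this is because the rows of $(a_{ij})$ are distinct. For $k<l$, the coefficient of $g_{k,s}$ is $b_s\neq0$.

Choose $\nu''$ with a nonzero coefficient. Add the same small nonzero number to its force and to the forces of all its twins. By the choice of $\nu'$, none of those twins occurs in the form. The new run is maximal and $\nu,\nu'$ are still twins, but now $y_\nu\ne y_{\nu'}$. This is a contradiction.

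Every index with time $\tau_{\nu_0}$ lies in the steps $3m\le k\le7m$. Thus a suitable multiple of a maximal run satisfies (b). Finally, give a common force $\alpha$ to the indices with $10m\le\tau_\nu<10m+1$. These indices come after the window, so (b) is preserved. There is exactly one of them for each stage, so the eventual value of $x^k$ changes by $-\alpha$. Choose $\alpha$ to make that value zero. Then the run vanishes unless $m<k\le11m$, which gives (a). □

The next lemma is the main construction. A slowly decaying component, spread over many frequencies, makes the inequalities $Q\ge0$ strict. We use this margin to damp a second component at stage $i_0$ only. Since $b_{i_0}<0$, that component grows. It also keeps turning into new directions, which keeps its later values compatible with its earlier forces.

**Lemma 3.3.** *Let $0<\eta<1$. For every sufficiently small $\epsilon>0$ there is a run in a separable Hilbert space with these properties.*

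(a) *Always $\|x^k\|\le2$ and $\|g_\nu\|\le\eta$, and both $x^k$ and $g_{k,i}$ tend to $0$ as $k\to\infty$. Moreover, $\|x^k\|\le\eta$ for $k\le\epsilon^{-1/2}$, whereas $\sup_k\|x^k\|\ge1/3$.*

(b) *$Q(\nu,\nu')\ge0$ for all pairs of indices.*

(c) *If $2\le\epsilon\tau_\nu\le3$, then for every $\nu'$,*
$$Q(\nu,\nu')\ge e^{-7}\epsilon\min\{1,\epsilon^2(\tau_\nu-\tau_{\nu'})^2\}.$$
*For $\nu'=*$, the minimum is read as $1$.*

*Proof.* Pairs containing $*$ are handled by letting $\nu'$ tend to infinity and using (a), so we disregard them.

We choose a small $\kappa\in(0,1]$, then a large $\Lambda\ge8$, and finally let $\omega\to0$. Positive constants $c,C$ depend only on the scheme, $\beta$, and the pulse. The symbols $O$ and $o$ refer to $\omega\to0$, with $\kappa$ and $\Lambda$ fixed. Put
$$r(t)=1+\frac{\kappa|b_{i_0}|}{P}\log(1+t),\qquad\lambda(t)=\frac{\kappa}{(1+t)r(t)},\qquad\mu=\lambda(\Lambda),\qquad\epsilon=\mu\omega^2 .$$
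Then $r'/r=|b_{i_0}|\lambda/P$ and $\mu(1+\Lambda)\le1$. Once $\kappa$ is fixed, we take $\Lambda$ so large that
$$\sqrt{1+\log\Lambda}<\eta\,r(\Lambda).\tag{3.1}$$
For $\nu=(k,i)$ put $t_\nu=\omega^2k$. Call $\nu$ *marked* if $\nu=(5m+jP,i_0)$ for an integer $j\ge0$ and $t_\nu\le\Lambda$. Put $\lambda_\nu=\lambda(t_\nu)$ if $\nu$ is marked, and $\lambda_\nu=0$ otherwise.

*Construction.* We use three runs, whose points are denoted by $z$, $p$, and $w$. Complex $L^2$ spaces are regarded as real Hilbert spaces.

- The run $z$ lies in $L^2([1/\Lambda,1],d\xi/\xi)$ and starts at the constant function $1$. Its forces are $(\mathrm i\omega\xi+K\omega^2\xi^2)z_\nu$, where $K=\beta+2+|\sigma|$.
- The run $p$ lies in $L^2([0,1],d\zeta)$ and starts at $1$. Its forces are $(\mathrm i\omega^{3/2}\zeta+\epsilon)p_\nu+G_\nu$, where $G_\nu=\omega^2\lambda_\nu p_\nu$.
- The real-valued run $w$ is a sum of pulses. For each marked $\nu=(5m+jP,i_0)$, it contains the pulse delayed by $jP$ steps and multiplied by $\sqrt\kappa\,\omega^2/(1+t_\nu)$.

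The required run is their direct sum divided by $r(\Lambda)$.

*Proof of (a).* Put $K'=K+\sigma-\frac12>1$. Expanding the defining relations gives, uniformly in all variables,
$$\begin{aligned}
\log(z^{k+1}/z^k)&=-\mathrm i\omega\xi-K'\omega^2\xi^2+O(\omega^3),\\
\log(z_{k,i}/z^k)&=-\mathrm i\omega\xi c_i+O(\omega^2),\\
\log(p^{k+1}/p^k)&=-\mathrm i\omega^{3/2}\zeta-\epsilon+|b_{i_0}|\omega^2\lambda_{k,i_0}+O(\omega^3),\\
\log(p_{k,i}/p^k)&=-(\mathrm i\omega^{3/2}\zeta+\epsilon)c_i-a_{ii_0}\omega^2\lambda_{k,i_0}+O(\omega^3).
\end{aligned}\tag{3.2}$$
Summing over the steps, we obtain, uniformly for bounded $t_\nu$,
$$|z_\nu|=e^{-K'\xi^2t_\nu}+o(1),\qquad p_\nu=R(t_\nu)e^{-\mathrm i\omega^{3/2}\zeta\tau_\nu}+o(1),\tag{3.3}$$
where $R(t)=e^{-\mu t}r(\min\{t,\Lambda\})$.

For small $\omega$, $\|z^k\|$ decreases from $\sqrt{\log\Lambda}$ to zero. After the last marked step, $|p^{k+1}|\le(1-\epsilon/2)|p^k|$. The run $w$ is $O(\omega^2)$ and eventually zero. All forces are $O(\omega)$ and tend to zero as $k\to\infty$. Since $R(0)=1$, $R\le r(\Lambda)$, and $R(\Lambda)\ge r(\Lambda)/e$, assertion (a) follows from (3.1) and (3.3).

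*Proof of (b) and (c).* Let $Q_z,Q_p,Q_w$ be the contributions of the three runs before normalization, and let $\widetilde Q$ be their sum. For small $\omega$,
$$Q_z\ge\omega^2\|\xi\,\Delta z\|^2,\qquad Q_p\ge\frac\epsilon2\|\Delta p\|^2+\langle\Delta G,\Delta p\rangle-2\beta\|\Delta G\|^2.\tag{3.4}$$
In particular, (b) holds if $t_\nu,t_{\nu'}\ge\Lambda+1$, since $G$ and the pulses vanish there.

Suppose that (b) or (c) fails for pairs $(\nu,\nu')$ along a sequence $\omega\to0$. We may assume that $t_\nu\to t<\infty$. Put $h=|\tau_\nu-\tau_{\nu'}|$. After passing to a subsequence, either $\omega^2h\to0$ or $\inf\omega^2h>0$.

Assume first that $\omega^2h\to0$, so that also $t_{\nu'}\to t$. Put $U=\omega^4/(1+t)^2$. We claim that eventually
$$Q_p\ge-C\kappa^2(1+h)U,\qquad|Q_w|\le C\kappa U.\tag{3.5}$$
The second estimate follows from the amplitude of the pulses. The first is immediate from (3.4) if $t>\Lambda$. If $t\le\Lambda$, then $\mu\le\lambda(t)$ and $\lambda(t)R(t)\le\kappa/(1+t)$. Using (3.3) and the real parts of (3.2), we get
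$$\|G_\nu\|,\|G_{\nu'}\|\le\frac{2\kappa\omega^2}{1+t},\qquad\big|\|p_\nu\|-\|p_{\nu'}\|\big|\le\frac{C\kappa\omega^2(1+h)}{1+t}.$$
Since $G_\nu$ is a nonnegative multiple of $p_\nu$,
$$\langle G_\nu,p_\nu-p_{\nu'}\rangle\ge\|G_\nu\|\big(\|p_\nu\|-\|p_{\nu'}\|\big).$$
The same holds with the indices exchanged. Now (3.4) proves (3.5).

Passing to a further subsequence, we are in one of four cases.

*Case 1: $h=0$.* Here (c) reduces to (b), and we may assume $\nu\ne\nu'$. At most one pulse contributes, and at most one of the indices is marked. If neither is marked, all three contributions are nonnegative. If one is marked, Lemma 3.2 gives $Q_w\ge\kappa U/2$. Then $\widetilde Q\ge(\kappa/2-C\kappa^2)U>0$, provided $\kappa$ is small.

*Case 2: $h\ge h_0$ and $\omega h\to0$.* By (3.2),
$$z_{\nu'}/z_\nu=\exp\big(\pm\mathrm i\omega h\xi+O(\omega^2(1+h))\big).\tag{3.6}$$
Therefore
$$Q_z\ge\omega^4h^2\Big(\int_{1/\Lambda}^1\xi^3e^{-2K'\xi^2t}\,d\xi+o(1)\Big).$$
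If $t\le\Lambda$, the range of integration contains $[\frac12(1+t)^{-1/2},(1+t)^{-1/2}]$, so the integral is at least $2c/(1+t)^2$. By (3.5),
$$\widetilde Q\ge\big(ch^2-C\kappa(1+h)\big)U\ge\tfrac c2h^2U,$$
provided $\kappa$ is small. This requirement and the one in Case 1 fix $\kappa$, independently of $\Lambda$ and $t$.

If $t>\Lambda$, then eventually $\widetilde Q\ge Q_z$. In either event, $\liminf\widetilde Q/(\omega^4h^2)>0$. The right side of (c) is only $O(\omega^6h^2)$.

*Case 3: $\inf\omega h>0$ and $\omega^2h\to0$.* Now (3.6) gives
$$Q_z\ge\omega^2\Big(\int_{1/\Lambda}^1\xi e^{-2K'\xi^2t}\,|1-e^{\mathrm i\omega h\xi}|^2\,d\xi+o(1)\Big).$$
The integral is a continuous positive function of $\omega h>0$. By the Riemann–Lebesgue lemma it has a positive limit at infinity. Together with (3.5), this gives $\liminf\widetilde Q/\omega^2>0$. The right side of (c) is $o(\omega^2)$.

*Case 4: $\inf\omega^2h>0$.* We may assume that $t_{\nu'}$ is bounded or tends to infinity. In both events $\langle p_\nu,p_{\nu'}\rangle\to0$. In the first this follows from (3.3) and $\omega^{3/2}h\to\infty$, and in the second from $\|p_{\nu'}\|\to0$.

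Hence $\langle\Delta G,\Delta p\rangle\ge-o(\omega^2)$, while $\|\Delta G\|^2$ and $Q_w$ are $O(\omega^4)$. By (3.4),
$$\widetilde Q\ge\epsilon\big(\tfrac12R(t)^2-o(1)\big).$$
This gives (b). Under the hypothesis of (c), we have $\Lambda<t\le3/\mu$ and thus $R(t)\ge e^{-3}r(\Lambda)$. Since $\frac12e^{-6}>e^{-7}$, (c) follows too.

In every case (b) and (c) eventually hold along the subsequence, which is a contradiction. □

*Proof of Theorem 3.1.* For $j\ge1$, take a run $\{x_j^k\}$ from Lemma 3.3 with $\eta_j=4^{-j}$. Choose the parameters $\epsilon_j$ successively, so small that $\epsilon_1\le1/(10m)$, $\epsilon_{j+1}\le\epsilon_j/10$, and
$$\|x_j^k\|\le\eta_j\qquad\text{for }k\ge\epsilon_{j+1}^{-1/2}.$$
For each $k$, the inequality $\|x_j^k\|\le\eta_j$ then fails for at most one $j$.

(a) Multiply the $j$th run by $j$ and take the Hilbert direct sum. This is a well-defined run, since $\sum j^2\eta_j^2<\infty$. It has $Q\ge0$, and $\sup_k\|x^k\|\ge j/3$ for every $j$.

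(b) Take the direct sum without the factors $j$. It is bounded, and its forces tend to zero by dominated convergence. We append one real coordinate.

Fix a Lipschitz function $\psi\ge0$ supported in $[2,3]$, with integral one. For a small $\delta>0$, put
$$f_j(\tau)=(-1)^j\delta\epsilon_j\psi(\epsilon_j\tau).$$
The new coordinate starts at zero and has forces $g_\nu=\sum_jf_j(\tau_\nu)$. The functions $f_j$ act during disjoint intervals of steps. The displacement caused by $f_j$ is
$$-\sum_{k,i}b_if_j(k+c_i)=(-1)^{j+1}\delta\big(1+O(\epsilon_j)\big).$$
Since $\sum\epsilon_j<\infty$, this coordinate stays within $C\delta$ of zero and does not converge. Its forces tend to zero.

It remains to check $Q\ge0$ for the enlarged run. The new coordinate contributes zero to pairs with equal times. Consider a pair with $h=|\tau_\nu-\tau_{\nu'}|\ge h_0$. Let $\mathcal J$ be the set of those $j$ for which $\epsilon_j\tau_\nu$ or $\epsilon_j\tau_{\nu'}$ lies in $[2,3]$, and put $\theta_j=\min\{1,\epsilon_jh\}$. In the new coordinate,
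$$|\Delta g|\le C\delta\sum_{j\in\mathcal J}\epsilon_j\theta_j,\qquad|\Delta y|+\beta|\Delta g|\le C\delta\theta_j\quad(j\in\mathcal J).$$
The first bound holds because $\psi$ is bounded and Lipschitz. The second is clear when $\epsilon_jh\ge1$. When $\epsilon_jh<1$, all stages of the steps between the two indices have time at least $1/\epsilon_j-2m$, which lies beyond the supports of $f_1,\dots,f_{j-1}$. Their forces are thus at most $C\delta\epsilon_j$, and there are at most $Ch$ of them.

The new coordinate therefore contributes at least $-C\delta^2\sum_{j\in\mathcal J}\epsilon_j\theta_j^2$ to $Q$. The same bound holds for a pair $(\nu,*)$, with $\theta_j=1$. For small $\delta$, Lemma 3.3(c) compensates for this loss.

Both runs lie in separable infinite-dimensional Hilbert spaces, which we identify with $\ell^2$. The extension argument at the beginning of the section supplies $F$. In (b), the sequence $\{x^k\}$ is bounded and one of its coordinates does not converge, so it has at least two weak cluster points. These are zeros of $F$, because $Fx^k=g_{k,1}\to0$ and $F$ is maximal monotone. □

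**Corollary 3.4.** *For a reduced scheme, the following statements about (1.3) are equivalent.*

(i) *All weights are nonnegative.*

(ii) *For all sufficiently small $\gamma>0$ and all $\rho>0$, the iterates converge weakly to a solution, for every solvable MMVI in every Hilbert space and every starting point.*

(iii) *For some $\gamma,\rho>0$, the iterates are bounded, for every solvable MMVI in $\ell^2$ and every starting point.*

(iv) *For some $\gamma,\rho>0$ and every solvable MMVI in $\ell^2$, each bounded sequence of iterates with $e(u^k,\rho)\to0$ converges weakly.*

*If $\sigma>1/2$, the same equivalences hold for the explicit method (2.1) with $F=\gamma T$, on the class of problems with $\varphi=0$ and $T$ monotone and $1$-Lipschitz.*

*Proof.* Theorem 2.5 shows that (i) implies (ii), and (ii) implies both (iii) and (iv).

Suppose that a weight is negative, and fix $\gamma,\rho>0$. Take $F$ from Theorem 3.1 with $\beta=2/\gamma$. Then $E=F/\gamma$ is $2$-cocoercive, hence $\frac12$-Lipschitz, and $I-E$ is invertible. Define
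$$\varphi=0,\qquad T=\rho^{-1}E(I-E)^{-1}.$$
The inequality $\langle\Delta E,\Delta x-\Delta E\rangle\ge\|\Delta E\|^2$ shows that $T$ is cocoercive, and $T0=0$. For $u=x-Ex$ we have $(I+\rho T)u=x$ and $e(u,\rho)=Ex$. Thus $u^k=x^k-Ex^k$ satisfies (1.3).

In case (a) of Theorem 3.1, $\|u^k\|\ge\|x^k\|/2$ is unbounded, so (iii) fails. In case (b), $e(u^k,\rho)=x^k-u^k\to0$, so (iv) fails. For the explicit method, take $T=F/\gamma$. □

*Remark 3.5.* Let $b_1,\dots,b_s$ be nonzero numbers with sum one, and take $a_{ij}=b_j$ for $j<i$. This scheme is reduced. One step of (1.3) then consists of $s$ steps of the original method (1.2), with relaxation parameters $\gamma b_1,\dots,\gamma b_s$. So for small $\gamma$, this periodically relaxed method converges on all solvable finite-dimensional problems. It converges weakly on all solvable problems in Hilbert space exactly when every relaxation parameter is positive.

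*Remark 3.6.* We do not claim that the constant in (2.13) is optimal. For a reduced scheme with a negative weight, however, it cannot be independent of $n$. Indeed, the points and forces of finitely many steps in Theorem 3.1(a) span a finite-dimensional subspace. Composing $F$ with the orthogonal projection onto that subspace gives a $\beta$-cocoercive operator on it that reproduces those steps. These methods thus converge in every $\mathbb R^n$ with one common step size, although no dimension-free bound of the form (2.13) holds for them.
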